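\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\bm{W}}
\newcommand{\Wstar}{\W^\star}
\newcommand{\Wmm}{\W^{\rm mm}}
\newcommand{\What}{\widehat{\W}}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\U}{\bm{U}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\hb}{\bm{h}}
\newcommand{\eb}{\bm{e}}
\newcommand{\pb}{\bm{p}}
\newcommand{\qb}{\bm{q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\PF}{\mathcal{P}_{\Fc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A One-page Proof of the Implicit Bias of\\ Next-token Prediction in Linear Models}
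\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Thrampoulidis's theorem on gradient descent (GD) for next-token prediction (NTP) with a linear decoder. The theorem states that the iterates converge to a finite matrix on a data subspace and converge in direction to the solution of a max-margin program. We compare each iterate with its projection onto the line that these two matrices define, moved forward by a fixed amount. By convexity, the squared distance to the line is then at most linear in the progress made along it, so GD stays inside a paraboloid. The same inequality shows that the loss tends to the entropy and that the norm diverges. The proof consists of one lemma and one telescoping sum. It covers every initialization and every constant step-size below $2/L$, where $L$ is the smoothness of the loss, and it also yields a rate.
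\end{abstract}

\section{Introduction}

Language models are trained by next-token prediction (NTP): they minimize the cross-entropy (CE) between a softmax output and the tokens that follow each context in a corpus. A context may have several observed continuations, while most of the vocabulary never follows it. A model that fits such data must do two things at once. It must keep the logit differences among observed continuations at finite values, and it must push all other logits infinitely far below them.

Thrampoulidis \cite{thr} determined how gradient descent (GD) does this when the context embeddings are fixed and the decoder $\W$ is trained. On a subspace $\Fc$ defined by the data, the iterates $\W_k$ tend to the matrix $\Wstar$ that matches the empirical log-odds. Their direction tends to that of $\Wmm\in\Fc^\perp$, the solution of a support-vector machine (SVM) program. The proof adapts an argument of Ji, Dud\'ik, Schapire and Telgarsky \cite{jdst} and has four stages: convergence of the loss, convergence on $\Fc$, a two-case loss comparison for late iterates, and an estimate on increments of the norm.

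This paper asks: \emph{Is there a single inequality, valid from the first iteration, from which the whole theorem follows?}

\medskip\noindent\textbf{Approach.} We write $\W_k=\Wstar+t_k\Wmm+\Y_k$ with $\Y_k\perp\Wmm$, and prove that
\begin{equation}\label{eq:main}
\|\Y_k\|^2+\eta k\,\big(\CE(\W_k)-\Hc\big)\;\le\;c_1t_k+c_2\qquad\text{for all }k\ge0.
\end{equation}
Here $\eta$ is the step-size, $\Hc$ is the entropy of the data, and $c_1,c_2$ do not depend on $k$. The simplification comes from measuring progress by $t_k$ instead of by a norm. Since $t_k$ is a linear function of the iterate, its increment is an inner product with the gradient, which is the kind of term that convexity produces.

\subsection{Contributions and Organization}

\noindent\textbf{A loss comparison.} After the definitions in Sec.~\ref{sec:setup}, we show in Sec.~\ref{sec:key} that deleting $\Y$ and adding a constant to $t$ at least halves the excess loss, uniformly on any sublevel set.

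\smallskip\noindent\textbf{Regularization path.} This comparison gives the limit of the regularization path \cite[Thm.~1]{thr} in a few lines (Sec.~\ref{sec:reg}). The analysis of GD does not use this result.

\smallskip\noindent\textbf{Implicit bias of GD.} In Sec.~\ref{sec:gd} we obtain \eqref{eq:main}, and from it the main theorem \cite[Thm.~2]{thr}, with no added assumption.

\smallskip\noindent Sec.~\ref{sec:rel} compares the argument with earlier ones and identifies the ideas it borrows, and Sec.~\ref{sec:conc} concludes. The complete proof of the main theorem is App.~\ref{app:gd}. Its only outside inputs are three textbook facts, which are stated there.

\section{Setup}\label{sec:setup}

We use the model of \cite{thr}. There are $V$ tokens and $m$ distinct contexts. Context $j\in[m]$ has an embedding $\hb_j\in\R^d$, a frequency $\pi_j>0$ with $\sum_j\pi_j=1$, and a next-token distribution $\pb_j$ with support $\Sc_j\subseteq[V]$. As in \cite{thr}, at least one $\Sc_j$ is a proper subset of $[V]$. We put $\mu:=\min_{j,\,z\in\Sc_j}\pi_jp_{j,z}>0$. Matrices carry the Euclidean (Frobenius) inner product and norm.

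\medskip\noindent\textbf{Loss and entropy.} A decoder $\W\in\R^{V\times d}$ predicts $\qb_j=\qb_j(\W):=\operatorname{softmax}(\W\hb_j)$. The loss and the entropy are
\[
\CE(\W):=-\sum_j\pi_j\sum_{z\in\Sc_j}p_{j,z}\log q_{j,z},\qquad
\Hc:=-\sum_j\pi_j\sum_{z\in\Sc_j}p_{j,z}\log p_{j,z}.
\]
The loss is convex and its gradient is $L$-Lipschitz, for instance with $L=\max_j\|\hb_j\|^2$. We work with the \emph{excess loss}
\begin{equation}\label{eq:f}
f(\W):=\CE(\W)-\Hc=\sum_j\pi_j\sum_{z\in\Sc_j}p_{j,z}\log\frac{p_{j,z}}{q_{j,z}}=\sum_j\pi_j\KL(\pb_j\,\|\,\qb_j).
\end{equation}

\noindent\textbf{Logit differences.} Let $\Ic$ be the set of triples $(j,z,v)$ with $j\in[m]$, $z\in\Sc_j$ and $v\in[V]$. With $\eb_v$ the standard basis vectors of $\R^V$, set
\begin{equation}\label{eq:A}
\A_{jzv}:=(\eb_z-\eb_v)\hb_j^\top,\qquad\text{so that}\qquad\inp{\A_{jzv}}{\W}=\log\frac{q_{j,z}}{q_{j,v}}.
\end{equation}
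Let $b_{jv}:=0$ if $v\in\Sc_j$ and $b_{jv}:=1$ otherwise. The \emph{data subspace} is $\Fc:=\operatorname{span}\{\A_{jzv}:j\in[m],\ z,v\in\Sc_j\}$, and $\PF$ is the orthogonal projection onto it.

\begin{definition}[NTP$_\Hc$-compatible]\label{def:comp}
The data are NTP$_\Hc$-compatible if the system
\begin{equation}\label{eq:comp}
\inp{\A_{jzv}}{\W}=\log(p_{j,z}/p_{j,v}),\qquad j\in[m],\ z,v\in\Sc_j,
\end{equation}
has a solution. It then has exactly one solution in $\Fc$, denoted $\Wstar$.
\end{definition}

\begin{definition}[NTP-separable, NTP-SVM]\label{def:sep}
The data are NTP-separable if the system
\begin{equation}\label{eq:sep}
\inp{\A_{jzv}}{\W}\ge b_{jv},\qquad(j,z,v)\in\Ic,
\end{equation}
has a solution. Its solution of least norm is denoted $\Wmm$.
\end{definition}

For $z,v\in\Sc_j$, both $\A_{jzv}$ and $\A_{jvz}=-\A_{jzv}$ occur in \eqref{eq:sep}. These constraints are therefore the equalities $\inp{\A_{jzv}}{\W}=0$, and Defn.~\ref{def:sep} agrees with \cite{thr}. In particular $\Wmm\in\Fc^\perp$, so $\Wmm\perp\Wstar$. Also $\Wmm\neq0$, because some $b_{jv}$ equals $1$.

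\section{What does progress along the SVM direction say about the loss?}\label{sec:key}

Define the \emph{SVM coordinate} of a decoder by
\[
t(\W):=\inp{\W}{\Wmm}\big/\|\Wmm\|^2 .
\]
The point of the line $\Wstar+\R\,\Wmm$ nearest to $\W$ is $\Wstar+t(\W)\Wmm$. The next lemma says that, up to a constant factor in the excess loss, nothing is gained by leaving this line.

\begin{lemma}[Loss comparison]\label{lem:key}
Let the data be NTP$_\Hc$-compatible and NTP-separable, and fix $\ell>0$. There are $a,C>0$ such that every $\W$ with $\CE(\W)\le\ell$ satisfies $t(\W)+C\ge0$ and
\begin{equation}\label{eq:key}
f(\W)\;\ge\;a\,e^{-t(\W)}\;\ge\;2f\big(\Wstar+(t(\W)+C)\Wmm\big).
\end{equation}
\end{lemma}

The first inequality holds because the SVM multipliers express $t(\W)$ as a nonnegative combination of the log-ratios \eqref{eq:A}, in which the out-of-support tokens have total weight one. Each of these tokens has probability $O(f(\W))$. The second inequality is a direct evaluation of the loss on the line. The proof is in App.~\ref{app:key}.

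\section{Regularization path}\label{sec:reg}

For $B>0$, let $\What_B$ minimize $\CE$ over the ball $\|\W\|\le B$.

\begin{theorem}[Implicit bias of the regularization path]\label{thm:reg}
Let the data be NTP$_\Hc$-compatible and NTP-separable. There is $c>0$ such that, for all $B>c$,
\[
\Big\langle\frac{\What_B}{\|\What_B\|},\frac{\Wmm}{\|\Wmm\|}\Big\rangle\ge1-\frac cB .
\]
In addition, $\PF(\What_B)\to\Wstar$ as $B\to\infty$.
\end{theorem}

The comparison point of Lemma~\ref{lem:key} has smaller loss than $\What_B$, so it lies outside the ball. This forces the component of $\What_B$ along $\Wmm$ to have length $B-O(1)$; see App.~\ref{app:reg}.

\section{Gradient Descent}\label{sec:gd}

We now state the main theorem, for the iteration $\W_{k+1}=\W_k-\eta\nabla\CE(\W_k)$.

\begin{theorem}[Implicit bias of GD]\label{thm:gd}
Let the data be NTP$_\Hc$-compatible and NTP-separable. For every $\W_0$ and every $\eta\in(0,2/L)$, we have $\CE(\W_k)\to\Hc$, $\|\W_k\|\to\infty$, and
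\[
\lim_{k\to\infty}\Big\langle\frac{\W_k}{\|\W_k\|},\frac{\Wmm}{\|\Wmm\|}\Big\rangle=1,\qquad\lim_{k\to\infty}\PF(\W_k)=\Wstar .
\]
\end{theorem}

This contains Lemma~2 and Theorem~2 of \cite{thr}, whose proofs take $\eta\le1/(2L)$.

The mechanism is easiest to see for gradient flow, $\dot\W=-\nabla f(\W)$. The decoder $\W=\Wstar+t\Wmm+\Y$ differs from its comparison point by $\Y-C\Wmm$. Convexity and \eqref{eq:key} give $\inp{-\dot\W}{\Y-C\Wmm}\ge f(\W)/2$. In other words, the quantity
\[
\|\Y\|^2-2C\inp{\W}{\Wmm}
\]
decreases at rate at least $f(\W)$. Its sublevel sets are solid paraboloids with axis $\Wmm$, and inside a paraboloid there is only one direction in which to go to infinity. Discrete time adds only the summable term $\eta^2\|\nabla f(\W_k)\|^2$, which leads to \eqref{eq:main}. The proof is in App.~\ref{app:thm}.

Two refinements come at little cost. They are proved in App.~\ref{app:rem}.

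\begin{remark}[Rate]\label{rem:rate}
The inner product in Theorem~\ref{thm:gd} is $1-O(1/\log k)$.
\end{remark}

\begin{remark}[Separability suffices]\label{rem:comp}
For any data there are NTP$_\Hc$-compatible distributions $\pb_j'$ with the same supports and the same function $\CE$. Hence both theorems hold under NTP-separability alone, with $\Wstar$ and $\Hc$ computed from the $\pb'_j$.
\end{remark}

\section{Related work}\label{sec:rel}

The max-margin bias of exponentially tailed losses was established by Rosset, Zhu and Hastie \cite{rzh} for the regularization path and by Soudry et al.\ \cite{soudry} for GD. Ji and Telgarsky \cite{jt18} treated nonseparable binary data, where GD follows a ray with a finite offset. The NTP formulation and the limits in Theorems~\ref{thm:reg} and~\ref{thm:gd} are due to Thrampoulidis \cite{thr}.

The proof in \cite{thr} is the only earlier proof of the NTP theorem that we know. Following the binary argument of \cite{jdst}, it compares $\W$ with
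\[
\PF(\W)+(1+\alpha)\,\|\W-\PF(\W)\|\,\Wmm/\|\Wmm\| .
\]
We take from these two papers the plan of finding a point with smaller loss, applying convexity, and summing. With their comparison point, one first proves that the loss converges and then analyzes a second loss restricted to $\Fc$. The comparison starts to hold only after a time depending on $\alpha$. It is proved in \cite{thr} by treating aligned and unaligned iterates separately,\footnote{In the version we consulted, the expansions of the loss in the proof of \cite[Lemma~5]{thr} add the exponentials of the two components of $\W$ where they should be multiplied. Nothing here depends on that lemma.} and in \cite{jdst} by using the limit of the regularization path. One must then pass from inner products to increments of a norm and let $\alpha\to0$. Our proof needs none of these steps. Convergence of the loss and convergence on $\Fc$ are consequences of \eqref{eq:main}.

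Both estimates behind Lemma~\ref{lem:key} have binary counterparts in \cite{jt18}. That paper bounds the loss on the ray, and it uses the dual SVM solution to bound the correlation with the max-margin direction from below in terms of the logarithm of the excess risk. It continues with a contraction estimate for the excess risk, a warm start and two-sided norm bounds, using decaying step-sizes in the nonseparable case. A comparison point with an additive shift appears in the work of Yang et al.\ \cite{yang} on momentum mirror descent for separable binary data, where the shift is added to the running maximum of the norm. The component orthogonal to the max-margin direction is tracked in \cite{jt21,wbl}, which bound it for separable binary data under nondegeneracy assumptions on the support vectors.

The step we have not seen elsewhere is to place the comparison point at the linear coordinate $t(\W)+C$. The cost of the shift then telescopes exactly, and \eqref{eq:main} follows with no assumption on the support vectors.

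\section{Conclusion, limitations and future work}\label{sec:conc}

The implicit bias of linear NTP follows from one comparison of losses and the convexity of CE. We note two limits of the argument.

\smallskip\noindent$\bullet$ \textbf{Sharp rates:} We have not optimized the constants, and we do not claim that Remark~\ref{rem:rate} is tight. Faster alignment is known for separable binary data \cite{soudry,jt21}, through a finer study of the support vectors.

\smallskip\noindent$\bullet$ \textbf{Other models and optimizers:} The proof uses convexity and Euclidean projection. Trainable embeddings and adaptive methods would need further ideas.

\appendix
\section{Proofs}

\subsection{Gradient Descent}\label{app:gd}

\subsubsection{Auxiliary Facts}

\begin{itemize}
\item \emph{KKT conditions} \cite[\S28]{rock}. The least-norm solution of a feasible finite system $\inp{\A_i}{\W}\ge b_i$ is a nonnegative combination of those $\A_i$ whose constraints it meets with equality. No constraint qualification is needed, as the constraints are linear.
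\item \emph{Descent lemma} \cite[\S1.2]{nes}. If $\nabla f$ is $L$-Lipschitz and $\G=\nabla f(\W)$, then $f(\W-\eta\G)\le f(\W)-\eta(1-\eta L/2)\|\G\|^2$.
\item \emph{Pinsker's inequality} \cite[Ch.~11]{ct}. Probability vectors satisfy $\|\pb-\qb\|_1^2\le2\KL(\pb\,\|\,\qb)$.
\end{itemize}

\subsubsection{Key Lemma}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{First inequality.} By KKT, $\Wmm/\|\Wmm\|^2=\sum_{\Ic}\lambda_{jzv}\A_{jzv}$, with weights $\lambda_{jzv}\ge0$ supported on the constraints that are tight at $\Wmm$. Taking inner products with $\Wmm$ and with $\W$ gives
\begin{equation}\label{eq:dual}
\sum_{\Ic}\lambda_{jzv}b_{jv}=1,\qquad t(\W)=\sum_{\Ic}\lambda_{jzv}\big(\log q_{j,z}-\log q_{j,v}\big).
\end{equation}
All terms of $\CE(\W)\le\ell$ are nonnegative, so $\log q_{j,z}\ge-\ell/\mu$ for $z\in\Sc_j$. Next, applying $\log x\ge1-1/x$ in \eqref{eq:f},
\[
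f(\W)\ge\sum_j\pi_j\sum_{z\in\Sc_j}(p_{j,z}-q_{j,z})=\sum_j\pi_j\sum_{v\notin\Sc_j}q_{j,v}>0 .
\]
Since $\pi_j\ge\mu$, we get $\log q_{j,v}\le b_{jv}\log(f(\W)/\mu)$ for every $v$; for $v\in\Sc_j$ this only says $q_{j,v}\le1$. Put $\Lambda:=\sum_\Ic\lambda_{jzv}$ and substitute both bounds in \eqref{eq:dual}:
\[
t(\W)\ge-\Lambda\ell/\mu-\log\big(f(\W)/\mu\big).
\]
This is the first inequality, with $a:=\mu e^{-\Lambda\ell/\mu}$.

\smallskip\emph{Second inequality.} Let $\U=\Wstar+s\Wmm$ with $s\ge0$, and let $K:=\sum_\Ic e^{-\inp{\A_{jzv}}{\Wstar}}\ge1$. For $z\in\Sc_j$, Eqs.~\eqref{eq:comp} and \eqref{eq:sep} give
\[
\frac{p_{j,z}}{q_{j,z}(\U)}=p_{j,z}\sum_{v\in[V]}e^{-\inp{\A_{jzv}}{\U}}\le\sum_{v\in\Sc_j}p_{j,v}+Ke^{-s}=1+Ke^{-s}.
\]
By \eqref{eq:f} and $\log(1+x)\le x$,
\begin{equation}\label{eq:ray}
f(\Wstar+s\Wmm)\le Ke^{-s}\qquad(s\ge0).
\end{equation}
Choose $C:=\log\big((2K+\ell)/a\big)>0$. Because $ae^{-t(\W)}\le f(\W)\le\ell$, the number $s=t(\W)+C$ is nonnegative. It also satisfies $2Ke^{-s}\le ae^{-t(\W)}$, so \eqref{eq:ray} finishes the proof.
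\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gd}}\label{app:thm}

Write $f_k:=f(\W_k)$, $\G_k:=\nabla f(\W_k)$, $t_k:=t(\W_k)$ and $\Y_k:=\W_k-\Wstar-t_k\Wmm$. By the descent lemma and $f\ge0$, the sequence $f_k$ is nonincreasing and $\sum_k\|\G_k\|^2<\infty$. So Lemma~\ref{lem:key}, with $\ell=\CE(\W_0)$, applies to every iterate. By convexity,
\[
\inp{\G_k}{\Y_k-C\Wmm}\;\ge\;f_k-f\big(\Wstar+(t_k+C)\Wmm\big)\;\ge\;f_k/2 .
\]
The matrix $\Y_{k+1}$ is the orthogonal projection of $\Y_k-\eta\G_k$ onto $(\Wmm)^\perp$, and $-\eta\inp{\G_k}{\Wmm}=\|\Wmm\|^2(t_{k+1}-t_k)$. Hence, with $c_1:=2C\|\Wmm\|^2$,
\begin{align*}
\|\Y_{k+1}\|^2&\le\|\Y_k\|^2-2\eta\inp{\G_k}{\Y_k}+\eta^2\|\G_k\|^2\\
&\le\|\Y_k\|^2-\eta f_k+c_1(t_{k+1}-t_k)+\eta^2\|\G_k\|^2 .
\end{align*}
Sum over the first $k$ steps and use $\sum_{i<k}f_i\ge kf_k$. This gives \eqref{eq:main}:
\[
\|\Y_k\|^2+\eta kf_k\le c_1t_k+c_2,\qquad c_2:=\|\Y_0\|^2-c_1t_0+\eta^2\sum_{i\ge0}\|\G_i\|^2 .
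\]
The claims now follow in turn.

\smallskip\emph{Loss.} Since $\G_k\to0$, we have $t_{k+1}-t_k\to0$, so $t_k/k\to0$. Dividing \eqref{eq:main} by $k$ gives $f_k\to0$.

\smallskip\emph{Norm and direction.} Now $ae^{-t_k}\le f_k$ forces $t_k\to\infty$. Dividing \eqref{eq:main} by $t_k^2$ gives $\Y_k/t_k\to0$, and so $\W_k/t_k\to\Wmm$. Thus $\|\W_k\|\to\infty$ and $\W_k/\|\W_k\|\to\Wmm/\|\Wmm\|$.

\smallskip\emph{Subspace component.} By \eqref{eq:f} and Pinsker's inequality, $f_k\to0$ implies $\qb_j(\W_k)\to\pb_j$ for every $j$. By \eqref{eq:A} and \eqref{eq:comp}, $\inp{\A_{jzv}}{\W_k-\Wstar}\to0$ whenever $z,v\in\Sc_j$. These matrices $\A_{jzv}$ span $\Fc$, so $\PF(\W_k)\to\Wstar$. \qed

\subsection{Regularization Path}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Apply Lemma~\ref{lem:key} to $\What_B$ with $\ell=\CE(0)$, and write $t=t(\What_B)$. The point $\Wstar+(t+C)\Wmm$ has strictly smaller loss than $\What_B$, so its norm exceeds $B$. Since $t+C\ge0$, the triangle inequality gives
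\[
\inp{\What_B}{\Wmm}/\|\Wmm\|=t\,\|\Wmm\|>B-c,\qquad c:=\|\Wstar\|+C\|\Wmm\| .
\]
For $B>c$, dividing by $\|\What_B\|\le B$ proves the first claim. By \eqref{eq:ray}, $f(\What_B)\to0$ as $B\to\infty$. The last step of App.~\ref{app:thm} uses only this, and gives $\PF(\What_B)\to\Wstar$.
\end{proof}

\subsection{Refinements}\label{app:rem}

\begin{proof}[Proof of Remark~\ref{rem:rate}]
For large $k$, Eqs.~\eqref{eq:key} and \eqref{eq:main} give $\eta ka\,e^{-t_k}\le c_1t_k+c_2\le e^{t_k}$, so $t_k\ge\frac12\log(\eta ak)>0$. The angle $\theta_k$ between $\W_k$ and $\Wmm$ is then acute, and by \eqref{eq:main},
\[
1-\cos\theta_k\le\tan^2\theta_k=\frac{\|\Wstar+\Y_k\|^2}{t_k^2\|\Wmm\|^2}=O(1/t_k)=O(1/\log k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:comp}]
The function
\[
g(\W):=\sum_j\pi_j\sum_{z\in\Sc_j}p_{j,z}\log\sum_{v\in\Sc_j}e^{-\inp{\A_{jzv}}{\W}}
\]
depends only on $\PF(\W)$. It is at least $\mu\max_{j,\;z,v\in\Sc_j}|\inp{\A_{jzv}}{\W}|$, which is a norm on $\Fc$. So $g$ has a global minimizer $\W'\in\Fc$. Let $\pb'_j$ be $\qb_j(\W')$ conditioned on $\Sc_j$. It has support $\Sc_j$, and $\W'$ solves \eqref{eq:comp} for these distributions. The equation $\nabla g(\W')=0$ reads $\sum_j\pi_j\pb'_j\hb_j^\top=\sum_j\pi_j\pb_j\hb_j^\top$. Since
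\[
\CE(\W)=\sum_j\pi_j\log\sum_{v\in[V]}e^{\eb_v^\top\W\hb_j}-\Big\langle\W,\sum_j\pi_j\pb_j\hb_j^\top\Big\rangle,
\]
replacing each $\pb_j$ by $\pb_j'$ leaves $\CE$ unchanged. It also leaves \eqref{eq:sep} unchanged, because that system depends on the distributions only through their supports.
\end{proof}

\end{document}
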